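\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assum}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator*{\argmax}{arg\,max}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Qc}{\mathcal Q}
\newcommand{\Lc}{\mathcal L}
\newcommand{\Wc}{\mathcal W}
\newcommand{\Ac}{\mathcal A}
\newcommand{\Sc}{\mathcal S}
\newcommand{\qs}{q^\star_\alpha}
\newcommand{\ls}{l^\star_\alpha}
\newcommand{\ws}{w^\star_\alpha}
\newcommand{\ps}{\pi^\star_\alpha}

\title{Offline Soft-Q-learning Under Realizability and Partial Coverage:\\
The Optimal Exponent Is Three}
\author{Claude}
\date{Autonomous unpublished manuscript}

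\begin{document}
\maketitle

\begin{abstract}
Offline RL is possible without Bellman completeness when the data cover a single
soft-optimal policy and two functions are realizable: the soft Q-function and a
Lagrange multiplier. Uehara, Kallus, Lee and Sun proved this with sample complexity
$O(\epsilon^{-8})$. Under their assumptions, we give an algorithm that finds an
$\epsilon$-optimal policy from $O(\epsilon^{-3})$ samples, and we show that no bound
polynomial in the other parameters can have a smaller exponent. The algorithm
estimates the Q-function in $L^2$ at rate $n^{-1/2}$ instead of $n^{-1/4}$. For the
regularized objective it needs $O(\epsilon^{-1})$ samples, where the best previous
bound, due to Liu, Snyder and Wei, is $O(\epsilon^{-2})$. A second algorithm attains
the same policy guarantees when a density ratio is realizable in place of the
multiplier.
\end{abstract}

\section{Introduction}

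Offline reinforcement learning (RL) asks for a good policy given only a fixed set of
logged transitions. Any guarantee must assume something about where the data lie and
about what the learner's function classes can represent. Among the mildest
combinations known to suffice is coverage of one policy together with realizability
of two functions, a value function and a dual variable. No class is required to be
closed under a Bellman operator.

The known rates in this regime are slow. \citet{zhan} need $O(\epsilon^{-6})$ samples
to compete with the optimal policy $\pi^\star$. \citet{ukls} use the soft Q-function
$\qs$ and a Lagrange multiplier $\ls$, which lets them treat initial distributions
that the data do not cover. Their main theorem needs $O(\epsilon^{-8})$ samples.
\citet{lsw} recently obtained $O(\epsilon^{-2})$ for the regularized objective at a
fixed temperature $\alpha$. Regularization introduces a bias of order $\alpha$, so
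even a regularized error of order $\alpha^{-1}n^{-1/2}$ gives only $O(\epsilon^{-4})$
against $\pi^\star$.

We determine the optimal exponent. The slow rate of \citet{ukls} comes from testing
Bellman residuals against the dual variable itself. The noise of that test stays of
order $n^{-1/2}$ however close the candidate is to the truth, while the guaranteed
signal is only quadratic in the error. We use tests whose variance shrinks with the
error. They are built from the given classes, so they need no further realizability.
The main obstacle is that the Bellman operator is nonlinear and the multiplier belongs
to just one policy. For this reason our test detects only underestimation, and we
remove overestimation by comparing candidates with one another.

\begin{table}[t]
\centering
\caption{Samples needed to make each gap at most $\epsilon$, under partial coverage and
without completeness or margin conditions. In the first two numerical columns $\alpha$
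is fixed. \citet{zhan} regularize the occupancy measure, so their regularized optimum
is a different policy. \citet{lsw} use a finite horizon. A dash means that we quote no
rate.}\label{tab}
\small
\begin{tabular}{llccc}
\toprule
& Realizable functions & $J(\ps)-J(\hat\pi)$ & $J_\alpha(\ps)-J_\alpha(\hat\pi)$
& $J(\pi^\star)-J(\hat\pi)$\\
\midrule
\citet{zhan} & value, density ratio & $\epsilon^{-4}$ & -- & $\epsilon^{-6}$\\
\citet{ukls} & $\qs,\ \ls$ & $\epsilon^{-4}$ & -- & $\epsilon^{-8}$\\
\citet{lsw} & $\qs$, weight & -- & $\epsilon^{-2}$ & --\\
Theorems~\ref{thm:soft}, \ref{thm:main} & $\qs,\ \ls$
 & $\epsilon^{-2}$ & $\epsilon^{-1}$ & $\epsilon^{-3}$\\
Theorem~\ref{thm:pdt} & $\qs$, density ratio
 & $\epsilon^{-2}$ & $\epsilon^{-1}$ & $\epsilon^{-3}$\\
Theorem~\ref{thm:lower} & $\qs,\ \ls$, density ratio
 & -- & -- & $\tilde\Omega(\epsilon^{-3})$\\
\bottomrule
\end{tabular}
\end{table}

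Table~\ref{tab} compares the rates. We prove the following.
\begin{enumerate}
\item Under the assumptions of \citet{ukls}, $O(\epsilon^{-3})$ samples suffice to
compete with $\pi^\star$ (Theorem~\ref{thm:main}). This rests on an $n^{-1/2}$ rate in
$L^2$ for soft and standard Q-functions (Theorem~\ref{thm:l2}), which also halves
their exponent under a margin condition (Theorem~\ref{thm:margin}).
\item The same rates for soft policies hold when the density ratio of $\ps$ is
realizable instead of $\ls$ (Theorem~\ref{thm:pdt}).
\item The exponent $3$ cannot be lowered, even if both sets of assumptions hold at all
temperatures simultaneously (Theorem~\ref{thm:lower}).
\end{enumerate}

\subsection{Related Works}

\paragraph{Offline RL under partial coverage.}
Our setting, the multiplier $\ls$ and its adjoint identity are those of \citet{ukls}.
The rate $\epsilon^{-2}$ against $\pi^\star$ is known under additional completeness or
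gap conditions \citep{xie,chen,ozdaglar}. \citet{lsw} introduced a second-order
performance difference lemma for regularized MDPs, and our Lemma~\ref{lem:policy} is a
statement of that kind. In tabular MDPs, $\epsilon^{-1}$ rates for the regularized
objective are due to \citet{hao} and \citet{aliu}. The latter combines the KL
divergence between paths with the Donsker--Varadhan inequality, as our proof of
Lemma~\ref{lem:policy} does.

\paragraph{Tournaments and weighted Bellman tests.}
Selecting a value function by pairwise comparisons is the idea behind the tournaments
of \citet{bvft} and \citet{lstd}. The closest method to ours is that of \citet{pbv}.
They test Bellman residuals against occupancy-weighted differences of candidates, and
flow residuals against log-ratios of candidate weights. They evaluate a known policy,
so their equations are linear and the weights can be selected first. Here the policy
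is unknown, and the two problems are coupled. That a suitable weighting makes the
temporal-difference form positive is classical \citep{tvr,etd}. \citet{softfqi} use
this fact to prove local convergence of reweighted soft fitted Q-iteration. Our
logarithmic statistic comes from testing by betting \citep{betting}.

\paragraph{Lower bounds.}
Hiding latent states behind random labels is a technique of \citet{foster} and
\citet{jia}. With it, \citet{lsw} prove a lower bound of order
$1/(\epsilon\,\mathrm{gap}^2)$ under $Q^\star$-realizability and completeness, using a
hidden path to a state where the right action is unknown. We borrow this device. Their
theorem gives the learner no class of dual variables. Our construction must also keep
the dual variables independent of the hidden labels.

\section{Preliminaries}

The MDP has states $\Sc$, a finite action set $\Ac$, transition kernel $P$, initial
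distribution $\mu_0$, discount $\gamma\in[0,1)$, and random rewards in
$[R_{\min},R_{\max}]$ with $R_{\min}\ge0$. Put $H=(1-\gamma)^{-1}$. We write
$d_{\pi,\mu_0}$ for the normalized discounted occupancy of a policy $\pi$, and also for
its state marginal. The value is $J(\pi)=H\,\E_{d_{\pi,\mu_0}}[r]$, and $\pi^\star$ is
an optimal policy. The data are $n$ i.i.d.\ tuples $(s,a,r,s')$ with
$(s,a)\sim P_b$, where $P_b(s,a)=P_b(s)\pi_b(a\mid s)$. As in \citet{ukls}, $\pi_b$ is
known. The occupancy of a trajectory that starts at $(s_0,a_0)\sim P_b$ and then
follows $\pi$ is $d_{\pi,P_b}$.

For $\alpha>0$, define
$J_\alpha(\pi)=H\,\E_{d_{\pi,\mu_0}}[r-\alpha\log(\pi/\pi_b)]$ and
\[
\Omega q(s)=\alpha\log\sum_a\pi_b(a\mid s)e^{q(s,a)/\alpha},\qquad
\pi_q(a\mid s)=\pi_b(a\mid s)\,e^{\{q(s,a)-\Omega q(s)\}/\alpha}.
\]
For $\alpha=0$, let $\Omega q(s)=\max_aq(s,a)$. The residual of $q$ on a tuple is
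\[
\zeta_q=r+\gamma\,\Omega q(s')-q(s,a).
\]
The soft Q-function $\qs$ is the bounded function whose residual has conditional mean
zero at every $(s,a)$. For $\alpha>0$, the policy $\ps=\pi_{\qs}$ maximizes $J_\alpha$
\citep{geist}. For $\alpha=0$, we take $\pi_0^\star=\pi^\star$, greedy for $q_0^\star$.

\paragraph{Notation.}
$\E$ and $\E_n$ are the population and sample means over a tuple, and
$\|f\|_2^2=\E[f(s,a)^2]$. Inside these means, a function written without arguments is
evaluated at $(s,a)$. We write $f(s,\pi)=\sum_a\pi(a\mid s)f(s,a)$, and
$\KL_s(\pi\|\pi')$ for the divergence between two action distributions at $s$. We use
$x_+=\max(x,0)$ and $0/0=0$, and $c$ denotes universal constants. The definition of
$\pi_q$ gives, for $\alpha>0$,
\begin{equation}\label{eq:breg}
\Omega q(s)-\Omega p(s)=(q-p)(s,\pi_q)-\alpha\KL_s(\pi_q\|\pi_p).
\end{equation}

The classes $\Qc$, $\Lc$, $\Wc$ are finite sets of functions on $\Sc\times\Ac$ with
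values in $[0,B]$, $[0,L]$, $[0,W]$, respectively. Enlarging these bounds if
necessary, we take $R_{\max}\le B\le L$ and $W\ge1$.

\section{Algorithms}

The first algorithm uses a class $\Lc$ of multipliers. The second uses a class $\Wc$
of density ratios.

\subsection{Least-Element Tournament}

Let $h(y)=y-y^2/(4B)$ and $\eta=1/(32BL)$. To test whether $q$ is too small, we let a
challenger $(p,l)\in\Qc\times\Lc$ bet that the residual of $q$ is positive wherever
$p>q$:
\begin{equation}\label{eq:test}
g_{q,p,l}=\frac{l\,(p-q)_+}{h(p)},\qquad
\mathcal E_n(q)=\max_{p\in\Qc,\,l\in\Lc}\ \frac1\eta\,
\E_n\log\big(1+\eta\,g_{q,p,l}\,\zeta_q\big).
\end{equation}
Since $h(y)\ge3y/4$ on $[0,B]$, we have $0\le g_{q,p,l}\le4L/3$. Also $\zeta_q\ge-B$,
so the argument of the logarithm is at least $23/24$.

We will see that $\mathcal E_n(\qs)$ is small, and that every $q$ with small
$\mathcal E_n(q)$ lies approximately above $\qs$. Thus $\qs$ is approximately the
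pointwise least candidate that passes the test. Algorithm~\ref{alg:let} looks for such
a candidate.

\begin{algorithm}[h]
\caption{LET (Least-Element Tournament)}\label{alg:let}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $\alpha\ge0$ and classes $\Qc,\Lc$.
\STATE Choose $\hat q\in\argmin_{q\in\Qc}\Psi(q)$, where
\[
\Psi(q)=\mathcal E_n(q)+\max_{p\in\Qc}
\Big\{\tfrac14\E_n[(q-p)_+^2]-\mathcal E_n(p)\Big\}.
\]
\STATE Return $\hat\pi=\pi_{\hat q}$ if $\alpha>0$, and
$\hat\pi(s)\in\argmax_{a:\pi_b(a\mid s)>0}\hat q(s,a)$ if $\alpha=0$.
\end{algorithmic}
\end{algorithm}

\subsection{Primal-Dual Tournament}

Here $\mu_0$ is known and $0<\alpha\le B$. A candidate is a pair
$\theta=(q,w)\in\Qc\times\Wc$. For a function $\psi$ and a data tuple, set
\[
T_\theta\psi=(1-\gamma)\E_{s_0\sim\mu_0}[\psi(s_0,\pi_q)]
+\gamma w(s,a)\psi(s',\pi_q),\qquad
M_\theta\psi=T_\theta\psi-w(s,a)\psi(s,a).
\]
If $w$ is the density ratio of $\pi_q$, the flow equation for occupancies gives
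$\E[M_\theta\psi]=0$. Given a challenger $\theta'=(p,v)$, put $f=q-p$ and
$\phi=(w-v)/(w+v)$, and define the score
\begin{equation}\label{eq:score}
S(\theta,\theta')=\Big\{v-w-\frac{(w+v)f}{4B}\Big\}\zeta_q
+M_\theta\Big\{f+\frac{f^2}{8B}-\frac{\alpha}{16}(2\phi-\phi^2)\Big\}.
\end{equation}
The score has mean zero when $\theta$ is the true pair. Its terms are chosen so that,
on every tuple, $S(\theta,\theta')+S(\theta',\theta)$ dominates a divergence between
the two candidates (Lemma~\ref{lem:pair}).

\begin{algorithm}[h]
\caption{PDT (Primal-Dual Tournament)}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $\alpha\in(0,B]$, $\mu_0$, and classes $\Qc,\Wc$.
\STATE Choose $\hat\theta=(\hat q,\hat w)\in\argmin_{\theta}\max_{\theta'}
\E_n[S(\theta,\theta')-S(\theta',\theta)]$, with $\theta,\theta'\in\Qc\times\Wc$.
\STATE Return $\hat\pi=\pi_{\hat q}$.
\end{algorithmic}
\end{algorithm}

\begin{remark}[Computation]
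Both algorithms can be run by enumerating the classes. Our results are statistical,
and we claim no efficient implementation for large classes.
\end{remark}

\section{$L^2$-convergence Rates for Soft and Standard Q-functions}\label{sec:l2}

We first show that the test \eqref{eq:test} detects underestimation in the population,
and then derive the rate. Throughout this section, $\alpha\ge0$.

\subsection{One-sided Identification}

The following three assumptions are Assumptions 1--4 of \citet{ukls}, with their two
realizability conditions merged.

\begin{assum}\label{as:cov}
$\|d_{\ps,P_b}/P_b\|_\infty<\infty$.
\end{assum}

Start a trajectory at $(s_0,a_0)\sim P_b$ and follow $\ps$. The multiplier $\ls$ is the
density, with respect to $P_b$, of the measure
\[
A\mapsto\sum_{t\ge0}\gamma^t\,\E\big[\qs(s_0,a_0)\mathbf 1\{(s_t,a_t)\in A\}\big].
\]
It exists by Assumption~\ref{as:cov}. Telescoping the sum gives the adjoint identity
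of \citet{ukls}: for every bounded $F$,
\begin{equation}\label{eq:adj}
\E\big[\ls\{F-\gamma F(s',\ps)\}\big]=\E[\qs F].
\end{equation}

\begin{assum}\label{as:scale}
If $\alpha>0$, then $\alpha\log\|\ps/\pi_b\|_\infty\le R_{\min}$.
\end{assum}

\begin{assum}[Realizability]\label{as:real}
$\qs\in\Qc$ and $\ls\in\Lc$.
\end{assum}

\begin{lemma}[The true challenger detects underestimation]\label{lem:key}
Under Assumptions~\ref{as:cov}--\ref{as:real}, every $q\in\Qc$ satisfies
\[
\E\Big[\big(1+\eta\,g_{q,\qs,\ls}\,\zeta_q\big)^{-1}\Big]
\le1-\frac\eta2\,\|(\qs-q)_+\|_2^2 .
\]
\end{lemma}

The denominator $h$ plays two roles in the proof. Because $h(y)$ is comparable to $y$,
it cancels the weight $\qs$ on the right of \eqref{eq:adj}, so no lower bound on $\qs$
is needed. Because $h$ is strongly concave, Jensen's inequality leaves a surplus
proportional to the conditional variance of the Bellman target. This surplus pays for
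the variance of the test.

\subsection{Convergence Rate}

For $\delta\in(0,1)$, let $\iota=\log(4|\Qc||\Lc|/\delta)$.

\begin{theorem}[$L^2$-convergence of LET]\label{thm:l2}
Under Assumptions~\ref{as:cov}--\ref{as:real}, with probability at least $1-\delta$,
\[
\|\hat q-\qs\|_2^2\le1536\,\frac{BL\,\iota}{n}.
\]
\end{theorem}

The corresponding bound of \citet{ukls} is of order $BL\sqrt{\iota/n}$ for $\alpha=0$,
with the same dependence on $n$ for $\alpha>0$. The faster rate therefore costs no
additional factor in the horizon, the temperature or the coverage.

\section{Finite Sample Guarantee of LET}\label{sec:let}

We now pass from Q-functions to policies. We keep the refined coverage coefficient of
\citet{ukls}, which can be finite even when $P_b$ does not cover $\mu_0$.

\begin{definition}[Model-free concentrability coefficient]
Let $\pi_b^\diamond(\cdot\mid s)$ be uniform on the support of $\pi_b(\cdot\mid s)$, and
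\[
C_\alpha=\max_{q\in\Qc}
\frac{\E_{s\sim d_{\ps,\mu_0},\,a\sim\pi_b^\diamond}[(q-\qs)^2(s,a)]}{\|q-\qs\|_2^2}.
\]
\end{definition}

We assume $C_\alpha<\infty$ throughout this section. The next lemma reduces all three
gaps in Table~\ref{tab} to one quantity, evaluated along the covered policy.

\begin{lemma}[From divergence to regret]\label{lem:policy}
Let $\alpha>0$, let $q$ and $\qs$ take values in $[0,B]$, and put
$\kappa(q)=\E_{s\sim d_{\ps,\mu_0}}\KL_s(\ps\|\pi_q)$. Then
\begin{align}
J(\ps)-J(\pi_q)&\le R_{\max}\sqrt{H^3\kappa(q)/2},\label{eq:p1}\\
J_\alpha(\ps)-J_\alpha(\pi_q)&\le(2\alpha+8B)H^2\kappa(q).\label{eq:p2}
\end{align}
If moreover $\|\pi^\star/\pi_b\|_\infty\le C_\pi$, then
\begin{equation}\label{eq:p3}
J(\pi^\star)-J(\pi_q)\le\alpha H\log C_\pi+(2\alpha+8B)H^2\kappa(q).
\end{equation}
\end{lemma}

\begin{theorem}[LET competes with $\ps$]\label{thm:soft}
Let $\alpha>0$. Under Assumptions~\ref{as:cov}--\ref{as:real}, with probability at
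least $1-\delta$,
\[
\kappa(\hat q)\le768\,\frac{|\Ac|\,C_\alpha BL\,\iota}{\alpha^2n}.
\]
For fixed $\alpha$, this gives $J(\ps)-J(\hat\pi)=O(n^{-1/2})$ and
$J_\alpha(\ps)-J_\alpha(\hat\pi)=O(n^{-1})$.
\end{theorem}

Balancing the two terms in \eqref{eq:p3} gives our main result.

\begin{theorem}[PAC guarantee of LET]\label{thm:main}
Suppose $\|\pi^\star/\pi_b\|_\infty\le C_\pi$, and let $\ell=1+\log C_\pi$ and
$0<\epsilon\le HR_{\max}$. Suppose Assumptions~\ref{as:cov}--\ref{as:real} hold at
$\alpha=\epsilon/(2H\ell)$. If
\[
n\ge c\,\frac{|\Ac|\,C_\alpha H^4B^2L\,\ell^2\,\iota}{\epsilon^3},
\]
then $J(\pi^\star)-J(\hat\pi)\le\epsilon$ with probability at least $1-\delta$.
\end{theorem}

\citet{ukls} take $\alpha\asymp n^{-1/8}$ and $n\asymp\epsilon^{-8}$. Both theorems
therefore impose the assumptions at a temperature of order $\epsilon$.

At $\alpha=0$, a margin condition takes the place of regularization.

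\begin{assum}[Soft margin]\label{as:margin}
The policy $\pi^\star$ is deterministic, with $\pi_b(\pi^\star(s)\mid s)>0$. There are
$t_0>0$ and $\beta\in(0,\infty]$ such that, for all $a\in\Ac$ and $0<t<t_0$,
\[
\PP_{s\sim d_{\pi^\star,\mu_0}}\big(a\ne\pi^\star(s),\
q_0^\star(s,\pi^\star(s))-q_0^\star(s,a)<t\big)\le(t/t_0)^\beta .
\]
\end{assum}

This is the margin condition of \citet{ukls} together with almost-sure uniqueness of
the optimal action. Their proof also uses uniqueness, since it treats every action
other than $\pi^\star(s)$ as strictly suboptimal.

\begin{theorem}[PAC guarantee under a margin]\label{thm:margin}
Let $\alpha=0$ and suppose Assumptions~\ref{as:cov}, \ref{as:real} and \ref{as:margin}
hold. If
\[
n\ge c\,\frac{C_0BL\,\iota}{t_0^2}
\Big(\frac{2|\Ac|H^2R_{\max}}{\epsilon}\Big)^{1+2/\beta},
\]
then $J(\pi^\star)-J(\hat\pi)\le\epsilon$ with probability at least $1-\delta$.
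\end{theorem}

The exponent in \citet{ukls} is $2+4/\beta$. For a hard gap ($\beta=\infty$) we obtain
$O(1/\epsilon)$, a rate they left to future work. LET uses neither $t_0$ nor $\beta$.

\section{Finite Sample Guarantee of PDT}\label{sec:pdt}

Much of the literature takes a density ratio as the dual variable. The rates above
hold in that setting too.

\begin{assum}[Density-ratio realizability]\label{as:w}
$\qs\in\Qc$, and $\ws=d_{\ps,\mu_0}/P_b$ exists and belongs to $\Wc$.
\end{assum}

\begin{theorem}[PAC guarantee of PDT]\label{thm:pdt}
Let $0<\alpha\le B$ and $\iota'=\log(|\Qc||\Wc|/\delta)$. Under Assumption~\ref{as:w},
with probability at least $1-\delta$,
\[
\kappa(\hat q)\le c\,\frac{HB^2W\iota'}{\alpha^2n},
\qquad
J_\alpha(\ps)-J_\alpha(\hat\pi)\le c\,\frac{H^3B^3W\iota'}{\alpha^2n}.
\]
With $\ell$, $\epsilon$ and $\alpha$ as in Theorem~\ref{thm:main}, we have
$J(\pi^\star)-J(\hat\pi)\le\epsilon$ on this event whenever
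$n\ge cH^5B^3W\ell^2\iota'/\epsilon^3$.
\end{theorem}

This theorem does not use Assumptions~\ref{as:cov} and \ref{as:scale}, and it has no
dependence on $|\Ac|$. The proof uses $\pi_b$ only as the reference policy in the
regularizer, so that policy need not have generated the data. Unlike LET, PDT requires
the data to cover $\mu_0$.

\section{Lower Bound}\label{sec:lower}

We now show that the exponent in Theorems~\ref{thm:main} and \ref{thm:pdt} is optimal.

\begin{theorem}[Lower bound]\label{thm:lower}
For every $n\ge1$ there is a finite family of finite MDPs with two actions, rewards in
$[1,2]$ and $H=\lceil8\log(100n)\rceil$. Its members share $\mu_0$, the uniform policy
$\pi_b$, and $P_b=d_{\pi_b,\mu_0}$. The family has the following properties.
\begin{enumerate}
\item[(i)] For every $\alpha>0$ there are classes $\Qc,\Lc,\Wc$, each of size at most
$14n^{1/3}$, with $B=2H$, $L=12H^2$ and $W=2$, for which every member satisfies
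Assumptions~\ref{as:cov}--\ref{as:real} and \ref{as:w}. Moreover, $C_\alpha\le1$,
$\|d_{\ps,P_b}/P_b\|_\infty\le6$ and $\|\pi^\star/\pi_b\|_\infty\le2$.
\item[(ii)] For every possibly randomized algorithm that knows the family and receives
$n$ tuples, there is a member on which the expectation of $J(\pi^\star)-J(\hat\pi)$ is
at least $n^{-1/3}/112$.
\end{enumerate}
Consequently, Theorems~\ref{thm:main} and \ref{thm:pdt} cannot hold with
$\epsilon^{-\xi}$ in place of $\epsilon^{-3}$ for any $\xi<3$, whatever the algorithm,
the temperature, and the polynomial factor in the remaining parameters.
\end{theorem}

The construction has $N\asymp n^{1/3}$ parallel chains. In all but one, action $1$
earns an extra $1/N$ per step. In the exceptional chain the actions tie, but playing
action $1$ too often leads to a state that the data almost never visit, where the
learner must guess. About $N^3$ samples are needed to find the exceptional chain. With
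fewer, the learner either forgoes a gain of order $1/N$ in the ordinary chains or
loses a constant in one chain out of $N$.

\section{Conclusions}

With single-policy coverage, and realizability of the soft Q-function and one dual
variable, the optimal exponent of $1/\epsilon$ in offline RL is three. The dual
variable may be either the multiplier of \citet{ukls} or the density ratio. Our lower
bound uses a horizon of order $\log n$, so it does not determine the rate at a fixed
discount factor. The optimal dependence on the horizon, and the existence of efficient
algorithms with these rates, also remain open.

\appendix

\section{Proofs for Section~\ref{sec:l2}}

\subsection{Proof of Lemma~\ref{lem:key}}

On $[0,2B]$, the function $h$ is concave, increasing and $1$-Lipschitz, with $h(0)=0$
and $h(y)\le\min(y,B)$. Define three functions on $\Sc\times\Ac$:
\[
D=(\qs-q)_+,\qquad u=D/h(\qs),\qquad F=uD .
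\]
Since $0\le D\le\qs\le B$, we have $0\le u\le4/3$, $D=u\,h(\qs)$, $F=u^2h(\qs)$ and
$\qs F\ge D^2$. For a tuple $(s,a,r,s')$, write
\[
y=\qs(s,a),\qquad Y=r+\gamma\Omega\qs(s'),\qquad
D'=\gamma D(s',\ps),\qquad F'=\gamma F(s',\ps).
\]
Then $\E[Y\mid s,a]=y$ and $Y\le2B$.

\paragraph{First step: linearize the residual.}
For $\alpha>0$ we have $\Omega\qs(s')=\qs(s',\ps)-\alpha\KL_{s'}(\ps\|\pi_b)$. The
subtracted term is at most $R_{\min}\le r$ by Assumption~\ref{as:scale}. For $\alpha=0$
it is absent. In both cases,
\begin{equation}\label{eq:Y}
Y\ge\gamma\qs(s',\ps)\ge D'\ge0 .
\end{equation}
By \eqref{eq:breg} if $\alpha>0$, and because $\pi^\star$ is greedy if $\alpha=0$,
\[
\Omega\qs(s')-\Omega q(s')\le(\qs-q)(s',\ps)\le D(s',\ps).
\]
Now $g_{q,\qs,\ls}=\ls u$, and $q(s,a)=y-D$ wherever $u>0$. Hence
\begin{equation}\label{eq:Z}
g_{q,\qs,\ls}\,\zeta_q\ \ge\ Z:=\ls u\,(Y-y+D-D')\ \ge\ -\tfrac43BL,
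\end{equation}
where the last inequality uses $Y\ge D'$ and $y\le B$.

\paragraph{Second step: bound the mean of $Z$ from below.}
Concavity, $h(0)=0$, monotonicity and \eqref{eq:Y} give
\[
\gamma\,(h\circ\qs)(s',\ps)\le h\big(\gamma\qs(s',\ps)\big)\le h(Y).
\]
Since $D=\sqrt{F\,h(\qs)}$, the Cauchy--Schwarz inequality then yields
$D'^2\le F'h(Y)$. Put $U=D'-u\,h(Y)$. If $h(Y)>0$, then
\[
\frac{U^2}{B}\le\frac{U^2}{h(Y)}\le F'-2uD'+u^2h(Y).
\]
If $h(Y)=0$, then $D'=U=0$ and the outer inequality still holds. Using
$uD=F=u^2h(y)$, we obtain
\[
2u(D-D')\ge(F-F')+u^2\{h(y)-h(Y)\}+U^2/B .
\]
Multiply by $\ls$ and take expectations. The left side becomes $2\E Z$, since
$\E[Y-y\mid s,a]=0$. By \eqref{eq:adj}, the first term on the right becomes
$\E[\qs F]\ge\|D\|_2^2$. Since $h$ is quadratic,
$\E[h(y)-h(Y)\mid s,a]=\E[(Y-y)^2\mid s,a]/(4B)$. Therefore
\begin{equation}\label{eq:mean}
2\E Z\ge\|D\|_2^2+\Sigma,\qquad
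\Sigma:=\E\Big[\ls\Big\{\frac{u^2(Y-y)^2}{4B}+\frac{U^2}{B}\Big\}\Big].
\end{equation}

\paragraph{Third step: bound the second moment of $Z$.}
Because $D=u\,h(y)$,
\[
Y-y+D-D'=\big[(Y-y)-u\{h(Y)-h(y)\}\big]-U .
\]
The bracket has absolute value at most $|Y-y|$, since $h$ is increasing and
$1$-Lipschitz and $0\le u\le2$. Thus $Z^2\le2L\,\ls\{u^2(Y-y)^2+4U^2\}$, and so
$\E Z^2\le8BL\,\Sigma$. With \eqref{eq:mean} and $\eta=1/(32BL)$, this gives
\[
\E Z\ge\tfrac12\|D\|_2^2+2\eta\,\E Z^2 .
\]
Finally, $(1+z)^{-1}\le1-z+2z^2$ for $z\ge-1/2$, and $\eta Z\ge-1/24$. By \eqref{eq:Z},
\[
\E\big[(1+\eta g_{q,\qs,\ls}\zeta_q)^{-1}\big]
\le1-\eta\,\E Z+2\eta^2\E Z^2\le1-\tfrac\eta2\|D\|_2^2 .
\]
\qed

\subsection{Proof of Theorem~\ref{thm:l2}}

Let $t=\iota/(\eta n)=32BL\iota/n$, and note that $B^2\iota/n\le t$. With probability at
least $1-\delta$, the following hold for all $q\in\Qc$:
\begin{align*}
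\text{(a)}\quad&\mathcal E_n(\qs)\le t,\\
\text{(b)}\quad&\mathcal E_n(q)\ge\tfrac12\|(\qs-q)_+\|_2^2-t,\\
\text{(c)}\quad&\tfrac14\E_n[(\qs-q)_+^2]\le\tfrac12\|(\qs-q)_+\|_2^2+t,\\
\text{(d)}\quad&\tfrac14\E_n[(q-\qs)_+^2]\ge\tfrac18\|(q-\qs)_+\|_2^2-t.
\end{align*}
For (a), apply Lemma~\ref{lem:conc}(i) for each $(p,l)$ to
$X=\log(1+\eta g_{\qs,p,l}\zeta_{\qs})$, which has $\E e^X=1$ by the Bellman equation.
For (b), apply it to $X=-\log(1+\eta g_{q,\qs,\ls}\zeta_q)$, using Lemma~\ref{lem:key}
and $(\qs,\ls)\in\Qc\times\Lc$. For (c) and (d), apply Lemma~\ref{lem:conc}(ii). In
total there are $|\Qc||\Lc|+3|\Qc|\le4|\Qc||\Lc|$ events, each failing with probability
at most $e^{-\iota}$.

By (a), (b) and (c), $\Psi(\qs)\le3t$. Taking $p=\qs$ in the definition of
$\Psi(\hat q)$ and using (a), (b) and (d),
\[
\Psi(\hat q)\ge\tfrac12\|(\qs-\hat q)_+\|_2^2+\tfrac18\|(\hat q-\qs)_+\|_2^2-3t
\ge\tfrac18\|\hat q-\qs\|_2^2-3t .
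\]
Since $\Psi(\hat q)\le\Psi(\qs)$, we conclude that $\|\hat q-\qs\|_2^2\le48t$. \qed

\section{Proofs for Section~\ref{sec:let}}

Write $d^\star=d_{\ps,\mu_0}$.

\subsection{Proof of Lemma~\ref{lem:policy}}

Let $\pi=\pi_q$, $d=d_{\pi,\mu_0}$ and $\kappa=\kappa(q)$.

\paragraph{First step: compare the occupancies.}
Let $k_i$ be the mean of $\KL_{s_i}(\ps\|\pi)$ along a trajectory of $\ps$. By the chain
rule and data processing, the divergence between the laws of $(s_t,a_t)$ under $\ps$
and $\pi$ is at most $\sum_{i\le t}k_i$. Joint convexity gives
\begin{equation}\label{eq:occ}
\KL(d^\star\|d)\le(1-\gamma)\sum_{t\ge0}\gamma^t\sum_{i\le t}k_i
=\sum_{i\ge0}\gamma^ik_i=H\kappa .
\end{equation}
Since $J(\ps)-J(\pi)\le HR_{\max}\mathrm{TV}(d^\star,d)$, Pinsker's inequality gives
\eqref{eq:p1}.

\paragraph{Second step: bound the regularized gap.}
Put $V=\Omega\qs$ and $G(s)=\alpha\KL_s(\pi\|\ps)$. The Bellman equation and the
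identity $\alpha\log(\ps/\pi_b)=\qs-V$ give
\[
\E[r\mid s,a]-\alpha\log\frac{\pi(a\mid s)}{\pi_b(a\mid s)}
=V(s)-\gamma\E[V(s')\mid s,a]-\alpha\log\frac{\pi(a\mid s)}{\ps(a\mid s)} .
\]
Telescoping along $\pi$ shows that $J_\alpha(\pi)=\E_{\mu_0}V-H\,\E_dG$. In the same
way, $J_\alpha(\ps)=\E_{\mu_0}V$. The regularized gap is therefore $H\,\E_dG$.

All of $q,\qs,\Omega q,\Omega\qs$ lie in $[0,B]$, so $\log(\pi/\ps)\le2B/\alpha$. Hence
$0\le G\le2B$, and Lemma~\ref{lem:rev} gives $\E_{d^\star}G\le(\alpha+2B)\kappa$. Apply
the Donsker--Varadhan inequality $\E_{d^\star}X\le\KL(d^\star\|d)+\log\E_de^X$ to
$X=-G/(2B)$. Since $e^{-x}\le1-x/2$ on $[0,1]$, we get
\[
\E_dG\le2\,\E_{d^\star}G+4B\,\KL(d^\star\|d)\le(2\alpha+4B+4BH)\kappa ,
\]
using \eqref{eq:occ}. This implies \eqref{eq:p2}.

\paragraph{Third step: remove the regularization.}
We have $J(\pi)\ge J_\alpha(\pi)$ and
$J(\pi^\star)-\alpha H\log C_\pi\le J_\alpha(\pi^\star)\le J_\alpha(\ps)$. Together with
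\eqref{eq:p2}, these give \eqref{eq:p3}. \qed

\subsection{Proof of Theorems~\ref{thm:soft} and \ref{thm:main}}

Let $\Delta(s)=\max_{a:\pi_b(a\mid s)>0}|\hat q(s,a)-\qs(s,a)|$. On the event of
Theorem~\ref{thm:l2}, the definition of $C_\alpha$ gives, for any $\alpha\ge0$,
\begin{equation}\label{eq:Delta}
\E_{d^\star}\Delta^2\le|\Ac|\,C_\alpha\|\hat q-\qs\|_2^2
\le1536\,|\Ac|\,C_\alpha BL\,\iota/n .
\end{equation}
Let $\alpha>0$, fix $s$, and put $X=(\hat q-\qs)(s,a)/\alpha$ with
$a\sim\ps(\cdot\mid s)$. Then $|X|\le\Delta(s)/\alpha$, so Hoeffding's lemma gives
\[
\KL_s(\ps\|\pi_{\hat q})=\log\E_ae^{X}-\E_aX\le\Delta(s)^2/(2\alpha^2).
\]
Averaging over $d^\star$ proves Theorem~\ref{thm:soft}.

In Theorem~\ref{thm:main} we have $\alpha\le R_{\max}\le B$ and
$\alpha H\log C_\pi\le\epsilon/2$. The second term of \eqref{eq:p3} is at most
$10BH^2\kappa(\hat q)\le30720\,|\Ac|C_\alpha H^4B^2L\ell^2\iota/(\epsilon^2n)$. This is
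at most $\epsilon/2$ for the stated $n$. \qed

\subsection{Proof of Theorem~\ref{thm:margin}}

The performance difference identity \citep{kl} states that
\begin{equation}\label{eq:pdl}
J(\pi)-J(\pi')=H\,\E_{s\sim d_{\pi,\mu_0}}\big[Q^{\pi'}(s,\pi)-Q^{\pi'}(s,\pi')\big],
\end{equation}
where $Q^{\pi'}$ is the unregularized action-value function of $\pi'$. It gives
$J(\pi^\star)-J(\hat\pi)\le H^2R_{\max}\PP_{d^\star}(\hat\pi(s)\ne\pi^\star(s))$.

Both $\hat\pi(s)$ and $\pi^\star(s)$ lie in the support of $\pi_b(\cdot\mid s)$, so
$q_0^\star(s,\pi^\star(s))-q_0^\star(s,\hat\pi(s))\le2\Delta(s)$. Let
$x=6144\,C_0BL\iota/(nt_0^2)$. Assumption~\ref{as:margin}, Markov's inequality and
\eqref{eq:Delta} give, for $0<t<t_0$,
\[
\PP_{d^\star}(\hat\pi(s)\ne\pi^\star(s))
\le|\Ac|(t/t_0)^\beta+\PP_{d^\star}(2\Delta\ge t)
\le|\Ac|\big\{(t/t_0)^\beta+x\,(t_0/t)^2\big\}.
\]
If $x<1$, let $t$ tend to $t_0x^{1/(2+\beta)}$, or to $t_0$ when $\beta=\infty$. The
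probability is then at most $2|\Ac|x^{1/(1+2/\beta)}$. This bound is trivial if
$x\ge1$. Solving for $n$ finishes the proof. \qed

\section{Proofs for Section~\ref{sec:pdt}}

For $\theta=(q,w)$ and $\theta'=(p,v)$, keep the notation $f,\phi$ of
\eqref{eq:score}, and set
\[
\Lambda=\frac{(w-v)^2}{w+v},\qquad
K_\theta=T_\theta\log\frac{\pi_q}{\pi_p},\qquad
K_{\theta'}=T_{\theta'}\log\frac{\pi_p}{\pi_q},\qquad K=K_\theta+K_{\theta'} .
\]
Explicitly, $K_\theta=(1-\gamma)\E_{\mu_0}\KL_{s_0}(\pi_q\|\pi_p)
+\gamma w\,\KL_{s'}(\pi_q\|\pi_p)\ge0$.

\begin{lemma}\label{lem:pair}
On every tuple,
\[
S(\theta,\theta')+S(\theta',\theta)\ge\Gamma(\theta,\theta')
:=\frac\alpha2K+\frac{\alpha}{16H}\Lambda+\frac{(w+v)f^2}{8BH}.
\]
\end{lemma}

\subsection{Proof of Lemma~\ref{lem:pair}}

Exchanging the candidates changes the signs of $f$ and $\phi$. The left side therefore
equals $A_1+A_2/(8B)+\alpha A_3/16$, where
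\begin{align*}
A_1&=(w-v)(\zeta_p-\zeta_q)+M_\theta f-M_{\theta'}f,\\
A_2&=2(w+v)f\,(\zeta_p-\zeta_q)+M_\theta(f^2)+M_{\theta'}(f^2),\\
A_3&=-M_\theta(2\phi-\phi^2)-M_{\theta'}(-2\phi-\phi^2).
\end{align*}
By \eqref{eq:breg},
\begin{equation}\label{eq:diff}
\zeta_p-\zeta_q=f-\gamma f(s',\pi_q)+\gamma\alpha\KL_{s'}(\pi_q\|\pi_p).
\end{equation}

\paragraph{First step: $A_1=\alpha K$.}
By \eqref{eq:diff}, and by \eqref{eq:breg} at $s_0$,
\[
w(\zeta_p-\zeta_q)+M_\theta f=\alpha K_\theta+(1-\gamma)\E_{\mu_0}[\Omega q-\Omega p].
\]
Add the same identity with the candidates exchanged. The last terms cancel.

\paragraph{Second step: $A_2\ge(1-\gamma)(w+v)f^2-2B\alpha K$.}
Use \eqref{eq:diff}, $|f|\le B$, and
$2f(s,a)f(s',\pi_q)\le f(s,a)^2+(f^2)(s',\pi_q)$ to get
\[
2wf(\zeta_p-\zeta_q)+M_\theta(f^2)\ge(1-\gamma)wf^2-2B\alpha K_\theta .
\]
Again add the exchanged inequality.

\paragraph{Third step: $A_3\ge(1-\gamma)\Lambda-4K$.}
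Since $w(2\phi-\phi^2)+v(-2\phi-\phi^2)=\Lambda$, it suffices to prove
\begin{equation}\label{eq:T}
T_\theta(2\phi-\phi^2)+T_{\theta'}(-2\phi-\phi^2)\le\gamma\Lambda+4K .
\end{equation}
Fix a state and numbers $m,m'>0$. Sums below run over the support of $\pi_b$ at that
state. We have
\begin{align*}
\sum_a\big\{m\pi_q(2\phi-\phi^2)+m'\pi_p(-2\phi-\phi^2)\big\}
&\le\sum_a\frac{(m\pi_q-m'\pi_p)^2}{m\pi_q+m'\pi_p}\\
&=\frac{(m-m')^2}{m+m'}+\Big(\frac{2mm'}{m+m'}\Big)^2
\sum_a\frac{(\pi_q-\pi_p)^2}{m\pi_q+m'\pi_p}\\
&\le\frac{(m-m')^2}{m+m'}+4\min(m,m')\sum_a\frac{(\pi_q-\pi_p)^2}{\pi_q+\pi_p}\\
&\le\frac{(m-m')^2}{m+m'}+4m\KL(\pi_q\|\pi_p)+4m'\KL(\pi_p\|\pi_q).
\end{align*}
The first line maximizes over $\phi$. The second expands the square using
\[
m\pi_q-m'\pi_p=\frac{m-m'}{m+m'}(m\pi_q+m'\pi_p)+\frac{2mm'}{m+m'}(\pi_q-\pi_p),
\]
where the cross term sums to zero. The third uses $mm'/(m+m')\le\min(m,m')$. The fourth
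uses $(x-y)^2/(x+y)\le2(\sqrt x-\sqrt y)^2$, and the fact that
$\sum_a(\sqrt{\pi_q}-\sqrt{\pi_p})^2$ is at most either KL divergence. If $mm'=0$, the
final bound follows directly from the first line.

Apply this bound at $s_0$ with $m=m'=1-\gamma$, and at $s'$ with $m=\gamma w(s,a)$ and
$m'=\gamma v(s,a)$. Averaging over $s_0$ and adding gives \eqref{eq:T}. The three steps
together prove the lemma. \qed

\subsection{Proof of Theorem~\ref{thm:pdt}}

Let $\theta=(q,w)=(\qs,\ws)$ and fix $\theta'=(p,v)$. Abbreviate $S=S(\theta,\theta')$
and $\Gamma=\Gamma(\theta,\theta')$. Write $S=g\zeta_q+M_\theta\psi$, where $g$ and
$\psi$ are the two expressions in braces in \eqref{eq:score}. The flow equation gives
\begin{equation}\label{eq:flow}
\E[T_\theta F]=\E[wF]=\E_{d^\star}F\qquad\text{for every bounded }F .
\end{equation}
Together with the Bellman equation, this shows that $\E S=0$.

\paragraph{First step: bound the variance by $\E\Gamma$.}
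We have $|\zeta_q|\le2B$ and $|g|\le3W/2$. Since $|\phi|\le1$ and $\alpha\le B$, we also
have $|\psi|\le\frac98|f|+\frac3{16}B|\phi|\le2B$. The functional $T_\theta$ integrates
against a nonnegative measure of mass at most $W$. It follows that $|S|\le7BW$. Each
$\alpha\KL$ term is at most $2B$ and $\Lambda\le W$, so $0\le\Gamma\le3BW$. Moreover,
\[
(g\zeta_q)^2\le16B^2W\Lambda+W(w+v)f^2,\qquad
(M_\theta\psi)^2\le2W\{T_\theta(\psi^2)+w\psi^2\}.
\]
Using \eqref{eq:flow}, $\psi^2\le3f^2+B^2\phi^2$ and $w\phi^2\le\Lambda$, we obtain
\[
\E S^2\le W\,\E\big[40B^2\Lambda+26(w+v)f^2\big]\le\nu\,\E\Gamma,
\qquad\nu:=640HB^2W/\alpha\ge640BW .
\]

\paragraph{Second step: concentration.}
Put $X=2S-\Gamma$. Then $\E X=-\E\Gamma$, $|X|\le17BW$, and
$\E X^2\le8\E S^2+2\E\Gamma^2\le9\nu\,\E\Gamma$. Take $\lambda=1/(18\nu)$. Since
$e^x\le1+x+x^2$ for $|x|\le1$, we get $\E e^{\lambda X}\le\exp(-\lambda\E\Gamma/2)$.
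Lemma~\ref{lem:pair} gives $S(\theta,\theta')-S(\theta',\theta)\le X$. By
Lemma~\ref{lem:conc}(i) and a union bound, with probability at least $1-\delta$,
\begin{equation}\label{eq:win}
\E_n[S(\theta,\theta')-S(\theta',\theta)]\le t-\tfrac12\E\Gamma(\theta,\theta')
\quad\text{for all }\theta',\qquad t:=18\nu\iota'/n .
\end{equation}

\paragraph{Third step: conclude.}
By \eqref{eq:win}, the PDT objective at $\theta$ is at most $t$. The same then holds at
$\hat\theta$, so $\E_n[S(\theta,\hat\theta)-S(\hat\theta,\theta)]\ge-t$. Applying
\eqref{eq:win} at $\theta'=\hat\theta$ gives $\E\Gamma(\theta,\hat\theta)\le4t$, where
the expectation is over a fresh tuple. By \eqref{eq:flow},
$\E K_\theta=\kappa(\hat q)$ for this pair. Hence $\kappa(\hat q)\le8t/\alpha$. The
remaining claims follow from Lemma~\ref{lem:policy}, as in the proof of
Theorem~\ref{thm:main}. \qed

\section{Proof for Section~\ref{sec:lower}}

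\subsection{Construction}

Set $H=\lceil8\log(100n)\rceil$, $\gamma=1-1/H$, $N=\lceil6n^{1/3}\rceil$ and
$M=300n^2$. Let $\Ac=\{0,1\}$. For $0\le k<H$, let $Z_k=[M]\times\{0,1\}^k$. The states
are the triples $(i,k,z)$, with chain $i\in[N]$, layer $0\le k<H$ and label $z\in Z_k$,
together with three states \textsf{safe}, \textsf{trap} and \textsf{end}. The initial
distribution is uniform on layer $0$.

A member of the family is indexed by a chain $j\in[N]$, a bit $b$, and permutations
$\sigma=(\sigma_k)_{k<H}$ of the sets $Z_k$. Action $a$ has the following effects.
\begin{itemize}
\item In a chain $i\ne j$, the reward is $1+\mathrm{Ber}(1/2+a/N)$. The next state is
uniform on the next layer of that chain. The last layer leads to \textsf{safe}.
\item In chain $j$, the reward is $1+\mathrm{Ber}(1/2)$. Write the label as
$z=\sigma_k(m,\tau)$, and call $m\in[M]$ the tag. The next label is
$\sigma_{k+1}(m,\tau a)$, where $\tau a$ appends $a$ to $\tau$. The last layer leads to
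\textsf{trap} if $\tau a$ contains more than $3H/4$ ones, and to \textsf{safe}
otherwise.
\item The reward is $1+a$ at \textsf{safe} and $1+\mathbf 1\{a=b\}$ at \textsf{trap}.
Both states lead to \textsf{end}, which is absorbing with reward $1$.
\end{itemize}

Let $\mu_t$ be the law of $s_t$ under the uniform policy $\pi_b$. For $t<H$ it is
uniform on layer $t$. The law $\mu_H$ puts mass $\rho/N$ on \textsf{trap} and the rest
on \textsf{safe}, where Hoeffding's inequality gives
\[
\rho=\PP\big(\mathrm{Bin}(H,1/2)>3H/4\big)\le e^{-H/8}\le1/(100n).
\]
For $t>H$, $\mu_t$ is the point mass at \textsf{end}. Thus
$P_b(s)=(1-\gamma)\sum_t\gamma^t\mu_t(s)$ is the same for all members.

\subsection{Proof of Theorem~\ref{thm:lower}(i)}

\paragraph{Values.}
Fix $\alpha\ge0$. By symmetry, $\Omega\qs$ takes the same value at \textsf{safe} and
\textsf{trap}. Backward induction then gives
\begin{equation}\label{eq:qlb}
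\qs((i,k,z),a)=\qs((i,k,z),0)+\mathbf 1\{i\ne j\}\,a/N,
\end{equation}
where the first term on the right depends on neither $z$ nor $\sigma$. So $\qs$ depends
only on $(j,b)$, and $0\le\qs\le2H$.

Now let $\alpha>0$. At every state the two action values differ by at most $1$. Hence
$\alpha\log(\ps/\pi_b)=\qs-\Omega\qs\le1=R_{\min}$, which is
Assumption~\ref{as:scale}.

\paragraph{Coverage.}
By \eqref{eq:qlb}, $\ps$ is uniform in chain $j$. Elsewhere, transitions do not depend
on the action. Thus $\ps$ and $\pi_b$ induce the same Markov chain on states. It
follows that $d_{\ps,\mu_0}(s)=P_b(s)$, so $C_\alpha\le1$ and $\ws=\ps/\pi_b\le2$.

The state marginal of $d_{\ps,P_b}$ is $(1-\gamma)^2\sum_t(t+1)\gamma^t\mu_t$. Its ratio
to $P_b$ is $(t+1)/H$ on the support of $\mu_t$ for $t\le H$, and $(2H+1)/H$ at
\textsf{end}. These ratios are at most $3$, so $\|d_{\ps,P_b}/P_b\|_\infty\le6$.
Consequently, $\ls\le6H\|\qs\|_\infty\le12H^2$. Since $\pi_b$ is uniform, we also have
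$\|\pi^\star/\pi_b\|_\infty\le2$.

\paragraph{Small classes.}
Call a measure on $\Sc\times\Ac$ \emph{flat} if it does not depend on the label $z$ and,
within chain $j$, does not depend on the action. The measure $\qs P_b$ is flat by
\eqref{eq:qlb}. One transition followed by an action from $\ps$ maps a flat measure to
a flat measure that does not depend on $\sigma$. Indeed, in chain $j$ the map
$(z,a)\mapsto z'$ is a bijection from $Z_k\times\Ac$ to $Z_{k+1}$, and the last layer
sends exactly a fraction $\rho$ of its mass to \textsf{trap}. All other transitions
ignore $\sigma$.

Every term in the series defining $\ls$ therefore depends only on $(j,b)$. The same is
true of $\qs$ and $\ws$. Listing these functions over all $(j,b)$ gives realizable
classes of size at most $2N\le14n^{1/3}$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}(ii)}

Draw $(j,b,\sigma)$ uniformly, draw the data, and run the algorithm. Then run one test
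trajectory of $\hat\pi$ from $\mu_0$. Let $I$ be its chain, and let $G$ be the event
that more than $3H/4$ of its first $H$ actions equal $1$. Draw also
$\tilde a\sim\hat\pi(\cdot\mid\textsf{trap})$, to be played if the trajectory reaches
\textsf{trap}. It suffices to bound from below the regret $\mathcal R$ averaged over
this experiment.

\paragraph{First step: reduce to two events.}
By \eqref{eq:pdl}, $\mathcal R$ is the expected discounted sum of the nonnegative losses
$\max_aq_0^\star(s_t,a)-q_0^\star(s_t,a_t)$ along the test trajectory. By
\eqref{eq:qlb}, action $0$ loses $1/N$ in a chain $i\ne j$, and on $G^c$ it is played at
least $H/4$ times. The wrong action at \textsf{trap} loses $1$. Since $\gamma^H\ge1/4$,
$H\ge8$ and $N\ge2$,
\begin{align}
\mathcal R&\ge\frac14\Big\{\frac H{4N}\PP(I\ne j,\,G^c)
+\PP(I=j,\,G,\,\tilde a\ne b)\Big\}\notag\\
&\ge\frac1{4N}\big\{\PP(G^c\mid I\ne j)+\PP(G,\,\tilde a\ne b\mid I=j)\big\}.
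\label{eq:bayes}
\end{align}

Let $\PP_0$ be the same experiment in the MDP where every chain follows the rule for
$i\ne j$, with data drawn from that MDP's own $\pi_b$-occupancy. There \textsf{trap} is
never visited, so $b$ is independent of $(G,\tilde a)$. Hence
\begin{equation}\label{eq:null}
\PP_0(G^c)+\PP_0(G,\,\tilde a\ne b)=\PP_0(G^c)+\tfrac12\PP_0(G)\ge\tfrac12 .
\end{equation}

\paragraph{Second step: compare $\PP$ with $\PP_0$.}
Fix any values of $(j,b,I)$. We show that the conditional law of
$(\mathbf 1_G,\tilde a)$ is within total variation $1/8$ of its law under $\PP_0$ given
$(b,I)$. We modify the experiment three times.

\emph{(1) Make the labels independent.} A data tuple in layer $k$ of chain $j$ can be
generated by drawing $(m,\tau,a)$ uniformly, independently of $\sigma$, and then
querying $\sigma_k(m,\tau)$ and, if $k<H-1$, $\sigma_{k+1}(m,\tau a)$. If $I=j$, the
test trajectory draws one uniform tag and queries each permutation once.

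At most $n+1$ tags are drawn, independently and uniformly. They are distinct except
with probability $\binom{n+1}2/M$. When they are distinct, each $\sigma_k$ is queried at
no more than $n+1$ points, all different. Each answer is then uniform on the labels not
yet returned, even if the query is chosen adaptively. These answers can be coupled with
independent uniform labels, failing with probability at most $\binom{n+1}2/(M2^k)$.
Replacing all answers by independent uniform labels thus changes the law by at most
$3\binom{n+1}2/M\le0.01$.

After this replacement the data are i.i.d. Given the data, the pair
$(\mathbf 1_G,\tilde a)$ is generated exactly as under $\PP_0$. It remains to compare
the laws of the data.

\emph{(2) Remove the trap.} Redirect to \textsf{safe} every tuple that enters
\textsf{trap}. Replace every tuple that starts at \textsf{trap} by a fresh tuple
starting at \textsf{safe}. Each tuple is affected with probability at most
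$2\rho/N\le\rho$, so this changes the law by at most $n\rho\le0.01$.

\emph{(3) Change the rewards.} The law of a tuple now differs from its law under
$\PP_0$ only in the reward of action $1$ in chain $j$. Such a tuple has probability at
most $1/N$, and
$\KL(\mathrm{Ber}(1/2+1/N)\,\|\,\mathrm{Ber}(1/2))\le4/N^2$. By Pinsker's inequality,
the two data laws are within $\sqrt{2n/N^3}\le\sqrt{2/216}<0.1$.

The three changes sum to less than $1/8$.

\paragraph{Third step: conclude.}
Conditionally on either $I=j$ or $I\ne j$, the pair $(b,I)$ is uniform, as it is under
$\PP_0$. Each probability in \eqref{eq:bayes} is therefore within $1/8$ of its
counterpart in \eqref{eq:null}. Since $N\le7n^{1/3}$,
\[
\mathcal R\ge\frac1{4N}\Big(\frac12-\frac14\Big)=\frac1{16N}\ge\frac{n^{-1/3}}{112}.
\]

For the last assertion of the theorem, take $\epsilon=n^{-1/3}/300$ and
$\delta=\epsilon/H$. All other parameters in Theorems~\ref{thm:main} and \ref{thm:pdt},
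including $\iota$ and $\iota'$, are $O(\log^2n)$ on this family. A sample complexity of
$\epsilon^{-\xi}$ times a polynomial in them, with $\xi<3$, would be less than $n$ for
large $n$. Regret never exceeds $H$ here, so the expected regret would be at most
$\epsilon+\delta H=n^{-1/3}/150$ on every member. This contradicts (ii). \qed

\section{Auxiliary Lemmas}

\begin{lemma}[Concentration]\label{lem:conc}
Let $X$ be a function of a tuple and let $x>0$. Each bound below holds with probability
at least $1-e^{-x}$.
\begin{enumerate}
\item[(i)] If $\E e^X\le e^m$, then $\E_nX\le m+x/n$.
\item[(ii)] If $0\le X\le b$, then $\E_nX\le2\E X+bx/n$. Likewise,
$\E_nX\ge\frac12\E X-bx/n$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) is Markov's inequality for $\exp(n\E_nX)$. For (ii), apply (i) to $\pm X/b$,
using $e^z\le1+2z$ and $e^{-z}\le1-z/2$ on $[0,1]$.
\end{proof}

\begin{lemma}[Reversing a KL divergence]\label{lem:rev}
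If two distributions $\pi,\pi'$ on $\Ac$ have the same support and
$\log(\pi/\pi')\le T$ for some $T\ge0$, then
$\KL(\pi\|\pi')\le(1+T)\KL(\pi'\|\pi)$.
\end{lemma}

\begin{proof}
With $z=\log(\pi/\pi')$, the two divergences are $\E_{\pi'}[ze^z-e^z+1]$ and
$\E_{\pi'}[e^z-1-z]$. Both integrands vanish at $0$, as do their first derivatives.
Their second derivatives are $(1+z)e^z$ and $e^z$. On $(-\infty,T]$, the first
integrand is therefore at most $1+T$ times the second.
\end{proof}

\end{document}
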